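\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nm}[1]{\|#1\|}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ts}{\widetilde s}

\title{A Short Proof of the Geodesic Property of the\\ Signed Cumulative Distribution Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed cumulative distribution transform equips time series with a generalized Wasserstein metric. Li, Rubaiyat and Rohde showed that in this metric a signal $s$ and its deformation $g'\,s\circ g$ are joined by a constant-speed geodesic. In this paper, we write the geodesic as an explicit function and verify it with one change of variables. The proof needs no singular measures, no description of the range of the transform and no inverse of $g$, so it also covers deformations with corners and flat pieces. We show in addition that a condition on the range of $g$, implicit in the original theorem, cannot be dropped.
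\end{abstract}

\section{Introduction}

Wasserstein distances \citep{villani2003} compare two densities by the cost of moving one onto the other, which suits data whose variability comes from deformations of time. On the line they become $L^2$ distances under the cumulative distribution transform (CDT) of \citet{park2018}. The signed cumulative distribution transform (SCDT) of \citet{aldroubi2022} treats a general signal by transforming its positive and negative parts separately. It has since been applied to signed images \citep{gong2023} and to shift recovery \citep{antil2026}; see \citet{diaz2024} for a survey.

The geodesics of the resulting metric were studied by \citet{li2022}. Their main result, Theorem 2.1, gives a constant-speed geodesic from a signal $s$ to $\ts=g'\,s\circ g$, where $g$ is strictly increasing and differentiable. They interpolate the two parts of the signal separately in transform space. They must then show that the two interpolants do not overlap and that the interpolated tuple is the transform of a signal. For this they rely on a mutual singularity lemma and on the bijectivity theorem of \citet{aldroubi2022}.

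In this manuscript we remove both steps by writing the intermediate signal down:
\[
p_\alpha\big((1-\alpha)g(t)+\alpha t\big)=\frac{\ts(t)}{(1-\alpha)g'(t)+\alpha},\qquad 0<\alpha\le1 .
\]
The denominator is positive, so the two parts of $p_\alpha$ can be read off from those of $\ts$. One substitution then shows that the SCDT of $p_\alpha$ is affine in $\alpha$. For probability densities this is the familiar Jacobian formula for the displacement interpolation of \citet{mccann1997}. Our contribution is to apply it to the whole signed signal, starting from the endpoint $\ts$, and to observe that this suffices. Section \ref{sec:compare} compares the proof with the earlier ones.

In what follows, signals are real Borel functions on $\R$, identified when they agree a.e.; a signal on a smaller domain is extended by zero. We write $\nm{s}$ for the $L^1$-norm and $s^\pm=\max(\pm s,0)$. The set of signals with $\int(1+t^2)|s(t)|\,dt<\infty$ is $S$, and $S_1$ consists of the probability densities in $S$. A \emph{warp} is a strictly increasing differentiable function $h:\R\to\R$; its derivative may vanish and need not be continuous. We say that $h$ \emph{covers} $s$ if $s=0$ a.e.\ outside $h(\R)$. A surjective warp covers every signal.

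\section{Transport Transforms and Geodesics between Warped Signals}

Section \ref{sec:prelims} contains the definitions and the one lemma that we need. The theorems are proved in Section \ref{sec:geo} and illustrated in Section \ref{sec:examples}.

\subsection{The Signed Cumulative Distribution Transform and Its Metric}\label{sec:prelims}

Fix a reference $s_0\in S_1$. For a non-negative $f\in L^1$ with $f\neq0$, put
\[
F_f(t)=\frac1{\nm f}\int_{-\infty}^t f,\qquad
F_f^\dagger(u)=\min\{t:F_f(t)\ge u\}\quad(0<u<1).
\]
The CDT of $f$ is $f^*=F_f^\dagger\circ F_{s_0}$, and $0^*=0$. The SCDT of $s\in L^1$ and the metric on $S$ are
\[
\widehat s=\big((s^+)^*,\nm{s^+},(s^-)^*,\nm{s^-}\big),\qquad
D_S(s_1,s_2)=\nm{\widehat s_1-\widehat s_2}_H ,
\]
where $H$ is the Hilbert space $(L^2(s_0)\times\R)^2$.\footnote{This is the definition of \citet{aldroubi2022} and the form in which \citet{li2022} use $D_S$. It is called a generalized Wasserstein metric because $\nm{f_1^*-f_2^*}_{L^2(s_0)}$ is the Wasserstein-2 distance between $f_1,f_2\in S_1$ \citep[Theorem 2.18]{villani2003}.} A path $(p_\alpha)_{0\le\alpha\le1}$ in $S$ is a \emph{constant-speed geodesic} if $D_S(p_\alpha,p_\beta)=|\alpha-\beta|\,D_S(p_0,p_1)$ for all $\alpha,\beta$.

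Being continuous, $F_{s_0}$ is uniformly distributed on $(0,1)$ under $s_0$. Moreover, $f^*\le t$ exactly when $F_{s_0}\le F_f(t)$. So the law $f^*_\sharp s_0$ of $f^*$ under $s_0$ has density $f/\nm f$. Hence, for $s\in L^1$,
\begin{equation}\label{eq:recover}
s=\nm{s^+}\,(s^+)^*_\sharp s_0-\nm{s^-}\,(s^-)^*_\sharp s_0,
\qquad\text{and}\qquad s\in S\iff\widehat s\in H .
\end{equation}

The only result that our proofs quote is integration by substitution \citep[Theorem 7.26]{rudin1987}: for a warp $h$, an open interval $I\subseteq\R$ and a Borel function $f\ge0$,
\begin{equation}\label{eq:subst}
\int_I h'\,f\circ h=\int_{h(I)}f .
\end{equation}
It yields the composition property of \citet{park2018} and \citet{aldroubi2022}, which we prove in a form that does not mention $h^{-1}$.

\begin{lemma}\label{lem:comp}
Let $r=h'\,q\circ h$, where the warp $h$ covers $q$ and one of $q,r$ is integrable. Then $\nm{q^\pm}=\nm{r^\pm}$, and $(q^\pm)^*=h\circ(r^\pm)^*$ for each sign for which this mass is non-zero.
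\end{lemma}

\begin{proof}
Since $h'\ge0$, we have $r^\pm=h'\,q^\pm\circ h$. Applying \eqref{eq:subst} on $\R$ and on $(-\infty,t)$ gives $\nm{r^\pm}=\nm{q^\pm}$ and, if this is non-zero, $F_{r^\pm}=F_{q^\pm}\circ h$. Let $\tau=F_{r^\pm}^\dagger(u)$, so that $F_{q^\pm}(h(\tau))\ge u$. If $y<h(\tau)$, then by continuity $y<h(t)$ for some $t<\tau$, and $F_{q^\pm}(y)\le F_{r^\pm}(t)<u$. Thus $F_{q^\pm}^\dagger(u)=h(\tau)$. Take $u=F_{s_0}(x)$.
\end{proof}

\subsection{Geodesic Properties}\label{sec:geo}

We begin with Theorem 2.1 of \citet{li2022}. Two conditions that are implicit there are written out; see Remark \ref{rmk:hyp}.

\begin{theorem}\label{thm:main}
Let $s,\ts\in S$ satisfy $\ts=g'\,s\circ g$, where $g$ is a warp that covers $s$. Then
\begin{align}
p_\alpha={}&\big[(1-\alpha)\nm{s^+}+\alpha\nm{\ts^+}\big]\big((1-\alpha)(s^+)^*+\alpha(\ts^+)^*\big)_\sharp s_0\nonumber\\
&-\big[(1-\alpha)\nm{s^-}+\alpha\nm{\ts^-}\big]\big((1-\alpha)(s^-)^*+\alpha(\ts^-)^*\big)_\sharp s_0,\qquad 0\le\alpha\le1,\label{eq:path}
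\end{align}
is a constant-speed geodesic in $(S,D_S)$ with $p_0=s$ and $p_1=\ts$.
\end{theorem}

\begin{proof}
Let $h_\alpha=(1-\alpha)g+\alpha\,\id$. For $\alpha>0$ we have $h_\alpha'\ge\alpha$, so $h_\alpha$ is a bijection of $\R$. Define
\[
q_0=s,\qquad q_\alpha=(\ts/h_\alpha')\circ h_\alpha^{-1}\quad(0<\alpha\le1).
\]
Then $q_1=\ts$, and for every $\alpha\in[0,1]$ the warp $h_\alpha$ covers $q_\alpha$ and $\ts=h_\alpha'\,q_\alpha\circ h_\alpha$. By Lemma \ref{lem:comp},
\[
\nm{q_\alpha^\pm}=\nm{\ts^\pm},\qquad (q_\alpha^\pm)^*=h_\alpha\circ(\ts^\pm)^*\quad(\text{or $0$, if }\ts^\pm=0).
\]
These expressions are affine in $\alpha$, so
\begin{equation}\label{eq:affine}
\widehat q_\alpha=(1-\alpha)\widehat q_0+\alpha\widehat q_1 .
\end{equation}
By \eqref{eq:recover}, $q_\alpha$ lies in $S$ and equals $p_\alpha$. Finally, \eqref{eq:affine} gives $D_S(q_\alpha,q_\beta)=|\alpha-\beta|\,D_S(s,\ts)$.
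\end{proof}

\begin{remark}\label{rmk:hyp}
The condition $\ts\in S$ is needed for $D_S(s,\ts)$ to be defined. The condition that $g$ covers $s$ is needed for the maps $g^{-1}\circ(s^\pm)^*$ in the original proof to be defined, and the composition property quoted there is stated for surjective $g$ \citep[Proposition 3.1]{aldroubi2022}. Without this condition the theorem is false; see Section \ref{sec:examples}. If $s$ and $\ts$ vanish outside an interval, then so does $p_\alpha$ by \eqref{eq:path}. The theorem therefore also holds when $S$ is restricted to signals on bounded domains.
\end{remark}

\begin{remark}
If the endpoint is $\lambda\ts$ with $\lambda>0$, multiply $q_\alpha$ by $1-\alpha+\alpha\lambda$. The CDTs do not change and the masses are affine in $\alpha$, so \eqref{eq:affine} and the conclusion persist.
\end{remark}

\begin{remark}\label{rmk:flat}
The same proof applies when $g$ is only non-decreasing and locally absolutely continuous. Put $g'=0$ where the derivative does not exist, and $h_\alpha'=(1-\alpha)g'+\alpha$. The rule \eqref{eq:subst} holds for such maps \citep[the special case following Theorem 7.26]{rudin1987}, and Lemma \ref{lem:comp} did not use strict monotonicity. For $\alpha>0$, the map $h_\alpha$ is still a bijection because $h_\alpha-\alpha\,\id$ is continuous and non-decreasing.
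\end{remark}

The other two results in Section 2.2 of \citet{li2022} can be obtained with the same tools. The first concerns the generative model of \citet{park2018}.

\begin{corollary}\label{cor:model}
Let $p\in S$, let $G$ be the set of warps that cover $p$, and write $p_g=g'\,p\circ g$. Any two signals in $S_{p,G}=\{p_g:g\in G\}\cap S$ are joined by a unique constant-speed geodesic, and it stays in $S_{p,G}$.
\end{corollary}

\begin{proof}
Assume $p\ne0$, and let $p_{g_0},p_{g_1}\in S_{p,G}$ and $0<\alpha<1$. The signal $p$ vanishes a.e.\ outside the open interval $J=g_0(\R)\cap g_1(\R)$. The map $\phi=(1-\alpha)g_0^{-1}+\alpha g_1^{-1}$ is continuous and strictly increasing on $J$. It maps $J$ onto $\R$, since at each end of $J$ one of its two increasing terms is unbounded. At every point the difference quotients of $g_0^{-1}$ and $g_1^{-1}$, and hence of $\phi$, converge in $(0,\infty]$. So $g_\alpha=\phi^{-1}$ is differentiable and belongs to $G$.

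By Lemma \ref{lem:comp}, every $g\in G$ satisfies $\nm{p_g^\pm}=\nm{p^\pm}$ and, for non-zero parts, $(p_g^\pm)^*=g^{-1}\circ(p^\pm)^*$. Thus $q_\alpha=p_{g_\alpha}$ satisfies \eqref{eq:affine}, and we conclude as in Theorem \ref{thm:main}. Uniqueness is shown in Appendix \ref{app:unique}.
\end{proof}

The second says that geodesics can fail to exist. We use the midpoint argument of \citet[Theorem 2.5]{li2022}, which works for every non-zero signal.

\begin{theorem}
If $s\in S$ and $s\ne0$, then no path in $S$ from $s$ to $-s$ has length $D_S(s,-s)$. Hence $(S,D_S)$ is not a geodesic space.
\end{theorem}

\begin{proof}
Such a path would contain a signal $m$ with $\widehat m=\frac12(\widehat s+\widehat{-s})$; see Appendix \ref{app:mid}. Negation exchanges the two halves of the SCDT, so the two halves of $\widehat m$ agree. Then $m=0$ by \eqref{eq:recover}, whereas $\nm{m^+}=\frac12\nm s>0$.
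\end{proof}

\subsection{Examples}\label{sec:examples}

\emph{A geodesic in closed form.} Let $s(t)=-\sin(3\pi t)\one_{[0,1]}(t)$ and $g(t)=t|t|$. The geodesic from $s$ to $\ts$ is plotted in Figure 2 of \citet{li2022}. By the proof of Theorem \ref{thm:main}, it vanishes outside $[0,1]$ and satisfies
\[
p_\alpha\big((1-\alpha)t^2+\alpha t\big)=-\frac{2t\sin(3\pi t^2)}{2(1-\alpha)t+\alpha},\qquad 0<t\le1 .
\]

\emph{A warp that does not cover the signal.} Let $g(t)=t$ for $t\le2$ and $g(t)=3-e^{2-t}$ for $t\ge2$. This is a warp with range $(-\infty,3)$. Take
\[
s=\one_{(0,1)}-\one_{(1,2)}+\one_{(3,4)},\qquad\text{so that}\qquad \ts=g'\,s\circ g=\one_{(0,1)}-\one_{(1,2)} .
\]
A path from $s$ to $\ts$ of length $D_S(s,\ts)$ would contain a signal $m$ whose SCDT is the average of those of $s$ and $\ts$ (Appendix \ref{app:mid}). Then $m^-=\one_{(1,2)}$ and $\nm{m^+}=\frac32$. Where $u=F_{s_0}(x)$ lies in $(\frac12,\frac23)$, we have $(s^+)^*=2u+2$ and $(\ts^+)^*=u$, so $(m^+)^*=1+\frac32u\in(1,2)$. Hence $\int_1^2m^+\ge\frac32\cdot\frac16>0$, although $m=-1$ on $(1,2)$. So no such path exists.

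\section{Comparison with the Earlier Proofs}\label{sec:compare}

We know of two earlier arguments for Theorem \ref{thm:main}, both in \citet{li2022}.

The first is their proof of Theorem 2.1. It quotes the composition property and two further results of \citet{aldroubi2022}. Lemma 5.4 of that paper is used to keep the interpolated positive and negative parts mutually singular. Theorem 2.7, which describes the tuples that are transforms of signed measures, is used to identify the transform of \eqref{eq:path}. To obtain a path in $S$, one must also check that these measures have densities. Our proof keeps only the composition property, proved in Lemma \ref{lem:comp}. Since $q_\alpha$ is a function from the outset, the questions of overlap, of the range of the transform and of absolute continuity do not arise. Formula \eqref{eq:recover} is applied only to a signal that is already in hand.

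The second argument, sketched in their Remark 2.4, is the closer to ours. It combines the convexity property of the SCDT \citep[Proposition 3.4]{aldroubi2022} with the convexity of the set of inverses of warps. The latter is justified there by identifying this set with the set of warps. That identification is valid for diffeomorphisms but fails for $g(t)=t^3$. The argument can be completed by following infinite derivatives through two inversions, as we did for Corollary \ref{cor:model}. The proof of Theorem \ref{thm:main} avoids this work because it starts from $\ts$. The maps to be interpolated are then $g$ and $\id$, and the only warps that are inverted have derivative at least $\alpha>0$. Both earlier arguments use $g^{-1}$, which need not exist in the setting of Remark \ref{rmk:flat}.

\section{Conclusion}

The geodesic between $s$ and $\ts=g'\,s\circ g$ is obtained by transporting $\ts$, together with its sign, along the maps $(1-\alpha)g+\alpha\,\id$. Integration by substitution is enough to verify this. The construction gives the intermediate signals pointwise, without reference to $s_0$, and it applies to every non-decreasing, locally absolutely continuous deformation that covers the signal and keeps it in $S$.

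\appendix
\section{Appendix}

The two standard facts below are not used in the proof of Theorem \ref{thm:main}.

\subsection{Uniqueness of constant-speed geodesics}\label{app:unique}

For $x,y,z\in H$ and $\alpha\in[0,1]$, expanding the inner products gives
\[
\nm{z-(1-\alpha)x-\alpha y}_H^2=(1-\alpha)\nm{z-x}_H^2+\alpha\nm{z-y}_H^2-\alpha(1-\alpha)\nm{x-y}_H^2 .
\]
Let $s_1,s_2,m\in S$ and $D=D_S(s_1,s_2)$. If $D_S(s_1,m)\le\alpha D$ and $D_S(m,s_2)\le(1-\alpha)D$, then the right-hand side is at most $0$ for $(x,y,z)=(\widehat s_1,\widehat s_2,\widehat m)$. Hence $\widehat m=(1-\alpha)\widehat s_1+\alpha\widehat s_2$, which determines $m$ by \eqref{eq:recover}. In particular, there is at most one constant-speed geodesic from $s_1$ to $s_2$.

\subsection{Midpoints of shortest paths}\label{app:mid}

The length of a continuous path $\gamma:[0,1]\to S$ is the supremum of $\sum_iD_S(\gamma_{\alpha_{i-1}},\gamma_{\alpha_i})$ over partitions of $[0,1]$. Suppose that $\gamma$ joins $s_1$ to $s_2$ and has length $D=D_S(s_1,s_2)$. By continuity it contains a signal $m$ with $D_S(s_1,m)=D/2$, and the definition of length gives $D_S(m,s_2)\le D/2$. By Appendix \ref{app:unique}, $\widehat m=\frac12(\widehat s_1+\widehat s_2)$.

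\end{document}
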